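# THE SMALLEST SEPARABLE DUALITY SCHEMES IN VECTOR FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We determine how small a dual to a vector fractional program can be when, as in Fenchel-Lagrange duality, every summand is tested separately. The programs have bounded Lipschitz data, with concave numerators and convex denominators, on a fixed convex body in $R^d$. Section 1 introduces separable duality schemes. Section 2 gives an exact dual whose dimension is the least possible among Lipschitz-stable schemes. In Sections 3 and 4 the least number of dual elements needed for a duality gap $\varepsilon$ is found up to a constant factor, for every fixed dimension and all fixed numbers of criteria and summands. The last section treats special cases. For the separation of $d+1$ convex sets the order is $\varepsilon^{-\lfloor (d+1)^2/4\rfloor}$, with an extra factor $\log(1/\varepsilon)$ exactly when $d$ is even.

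## 0. INTRODUCTION

In Tran Quoc Chien [15] an abstract duality scheme is proposed as a common frame for duality theories. It is used there to derive a Fenchel-Lagrange dual, intended for computation, to the maximization of $N$ ratios $\sum_{k=1}^{K(n)}u_{nk}/\sum_{k=1}^{K(n)}v_{nk}$. That dual rests on Vlach's separation of finite families of convex sets [18]. In its canonical form each pair $(u_{nk},v_{nk})$ is tested without reference to the others. With $d$ variables and $K=\sum K(n)$ summands it has $(d+1)(K-1)+N-1$ parameters. We ask for the smallest of *all* abstract schemes with this separability, whether or not they use multipliers.

Questions of this type go back to Hurwicz [6] and Mount and Reiter [11], who proved that prices form a smallest message space for exchange economies. Public goods are treated in Sato [13], and the link with communication complexity in Nisan and Segal [12]. In Segal [14] Pareto efficiency is verified by partitions of the set of alternatives. Communication bounds are given in Tsitsiklis and Luo [16] and Korhonen and Alistarh [7] for sums of convex functions, in [3, 17] for distributed linear programs, and in [2] for two convex hulls. These bounds leave constant or larger factors in the number of bits, so they do not fix the exponent in the number of dual elements. In Basu et al. [1] the number of subgradients in an optimality certificate is bounded by a Helly number.

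In this work the question is answered under the assumptions 1.1 below. The least Hausdorff dimension of an exact dual that is stable under small errors is

$$H=\max_{J}\,(d+2-|J|)\Big(\sum_{n\in J}K(n)-1\Big),$$

where $J$ runs over the nonempty sets of at most $d+1$ criteria (Theorem 2.4). The main result, Theorem 4.7, assumes no regularity of the scheme. Let $\nu=\min(N,d+1)$, and let $M$ be the sum of the $\nu$ largest numbers $K(n)-1$. Then the least number of dual elements for a gap $\varepsilon$ has the order

$$\varepsilon^{-E}\,(\log 1/\varepsilon)^{\theta},\qquad E=\max_{0\le i<\nu}(d+1-i)(i+M),$$

where $\theta=1$ if $\nu\ge3$ and the maximum is attained twice, and $\theta=0$ otherwise.

Thus the Fenchel-Lagrange dual has the least dimension if and only if $N=1$. The saving goes beyond what Helly's theorem gives. Separating $d+1$ touching convex sets by half-spaces through a common point involves $d^2+d-1$ parameters, whereas the optimal exponent is $\lfloor(d+1)^2/4\rfloor$. The reason is that an optimal dual element does not name the weights of the criteria. It only guarantees that suitable weights exist.

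Our lower bounds use the standard device of mixing two inputs that share a certificate [6, 8]. For $N=1$ nothing more is needed, and we claim no novelty for that case.

## 1. SEPARABLE DUALITY SCHEMES

**1.1. Basic assumptions.** We fix a compact convex set $X\subset R^d$, $d\ge1$, with nonempty interior, and positive integers $N,K(1),\dots,K(N)$. Constraints common to all summands are included in $X$. A *block* is a pair $(u,v)$ of 1-Lipschitz functions on $X$ such that $u$ is concave, $v$ is convex, $0\le u\le2$ and $1\le v\le 2$. A *program* is a family of blocks $(u_{nk},v_{nk})$, and its criteria are

$$f_n=\sum_{k=1}^{K(n)}u_{nk}\Big/\sum_{k=1}^{K(n)}v_{nk},\qquad n=1,\dots,N .$$

For a level $y\in\Omega=[0,2]^N$ we put

$$\gamma(y)=\max_{x\in X}\min_n\,(f_n(x)-y_n),\qquad h_{nk}=u_{nk}-y_nv_{nk}.$$

The equation $\gamma(y)=0$ describes the weak supremals of $f(X)$. Positive constants $c,C$, and those implied by $O(\cdot)$, $\asymp$ and the word "bounded", depend only on $X$, $N$ and the $K(n)$, unless stated otherwise.

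**1.2. Notations.** We write $\mathbf 1=(1,\dots,1)$ and

$$m=d+1,\quad \nu=\min(N,m),\quad K(J)=\sum_{n\in J}K(n),\quad M=\max_{|J|=\nu}K(J)-\nu,$$

$$e_i=(m-i)(i+M)\qquad(0\le i\le\nu-1).$$

The numbers $K,H,E,\theta$ are as in the Introduction. Since $e_{i+1}-e_i=d-M-2i$, the maximum $E$ is attained at one index or at two consecutive ones.

The space $\mathcal A$ of affine functions on $R^d$ is identified with $R^m$ by means of coefficients. For a family $\ell=(\ell_{nk})$ in $\mathcal A$ we always write $L_n=\sum_k\ell_{nk}$, and likewise $L'_n$ for $\ell'$.

**1.3. Definition.** A *separable scheme* consists of a set $\mathcal D$ and of arbitrary subsets $D_{nk}(y;u,v)\subset\mathcal D$, given for all indices, levels and blocks. For a program we put

$$D(y)=\bigcap_{n,k}D_{nk}(y;u_{nk},v_{nk}).$$

Block $(n,k)$ *accepts* $\delta$ at level $y$ if $\delta\in D_{nk}(y;u_{nk},v_{nk})$. The scheme is *$\varepsilon$-exact* if the following hold for all programs and levels:

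(i) Weak Duality: $D(y)\ne\emptyset\Rightarrow\gamma(y)\le0$;

(ii) Strong Duality with gap $\varepsilon$: $\gamma(y)\le-\varepsilon\Rightarrow D(y)\ne\emptyset$.

A 0-exact scheme is called *exact*. For $\varepsilon>0$, the least cardinality of $\mathcal D$ in an $\varepsilon$-exact separable scheme is denoted by $\mathcal N(\varepsilon)$.

**1.4. Remark.** Condition (i) is the weak duality condition of [15], and (ii) is a quantitative form of its Sup-Inf condition. Without separability a single dual element would suffice, since its test could solve the whole program.

The canonical dual of [15, 3.13], with zero weights allowed, is a separable scheme. An element consists of a point $r$ of the unit simplex and functions $\varphi_{nk}\in\mathcal A$ with sum zero. Block $(n,k)$ accepts it if $r_nh_{nk}\le\varphi_{nk}$ on $X$.

**1.5. Definition.** A *box* consists of a nonempty set $J$ of criteria and sets $\mathcal C_{nk}\subset\mathcal A$ for $n\in J$, $k\le K(n)$. It is *sound* if every choice $\ell_{nk}\in\mathcal C_{nk}$ satisfies $\min_{n\in J}L_n\le0$ on $X$. A block with $n\in J$ accepts the box if $h_{nk}$ has a majorant on $X$ belonging to $\mathcal C_{nk}$. The other blocks always accept it.

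**1.6. Lemma.** Any set of sound boxes satisfies weak duality. It also has the dual availability of [15]: $y\le y'$ implies $D(y)\subset D(y')$.

Proof. If all blocks accept a sound box, then for every $x$ there is an $n$ with $\sum_kh_{nk}(x)\le0$, that is, $f_n(x)\le y_n$. The second assertion holds because $h_{nk}$ decreases in $y_n$. ∎

The next lemma is the classical multiplier rule, with bounds.

**1.7. Lemma.** Let $0\le\varepsilon\le1$ and $\gamma(y)\le-\varepsilon$. Then there are a set $J$ with $1\le|J|\le\nu$, weights $r_n>0$ and bounded $\ell_{nk}\in\mathcal A$ $(n\in J)$ such that

$$h_{nk}+\varepsilon\le\ell_{nk}\ \text{ on }X,\qquad\sum_{n\in J}r_nL_n=0,\qquad\max_{n\in J} r_n=1,$$

and the $L_n$, $n\in J$, are affinely independent.

Proof. Extend $h_{nk}+\varepsilon$ to the concave 3-Lipschitz function

$$\tilde h_{nk}(x)=\max_{x'\in X}\big(h_{nk}(x')+\varepsilon-3|x-x'|\big),\qquad x\in R^d .$$

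Since $\sum_kv_{nk}\ge K(n)$, the function $\min_n\sum_k\tilde h_{nk}$ is nonpositive on $X$. Let $x^*$ maximize it over $X$. By the subdifferential rules for sums and minima [5, Chapter D], there are supergradients $a_{nk}$ of $\tilde h_{nk}$ at $x^*$ and convex weights $r_n$, supported on the active indices, such that $\sum_nr_n\sum_ka_{nk}$ lies in the normal cone of $X$ at $x^*$. By Carathéodory's theorem we may suppose that at most $m$ weights are nonzero.

Put $\ell_{nk}=\tilde h_{nk}(x^*)+\langle a_{nk},\cdot-x^*\rangle$. These are bounded majorants, and $G=\sum r_nL_n\le0$ on $X$. Take an $n$ with $r_n\ge1/m$ and subtract $G/r_n$ from $\ell_{n1}$. The functions remain bounded majorants, and now $\sum r_nL_n=0$.

Finally take a minimal subset $J$ of the support of $r$ with $0\in\operatorname{conv}\{L_n:n\in J\}$, and rescale the corresponding weights. Minimality gives positivity and affine independence. ∎

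**1.8. Affine programs.** All lower bounds will use the following programs, at the single level $\mathbf 1$. Let $J$ and constants $R,W$ be given. Choose affine coordinates in which $X\supset[-W,W]^d$. Choose $\kappa>0$ so that $\kappa\varphi$ is 1-Lipschitz for the original metric, and $|\kappa\varphi|\le\frac12$ on $X$, whenever $\varphi\in\mathcal A$ has coefficients in $[-R,R]$.

For a family $\ell=(\ell_{nk})_{n\in J}$ of such functions and $0\le\varepsilon\le\frac12$, let $\mathrm{FP}_\varepsilon(\ell)$ be the program with blocks $(1-\varepsilon+\kappa\ell_{nk},1)$ for $n\in J$ and $(2,1)$ for $n\notin J$. For this program

$$\gamma(\mathbf 1)=-\varepsilon+\kappa\max_{x\in X}\min_{n\in J}L_n(x)/K(n).\tag{1.8.1}$$

In particular, $\gamma(\mathbf 1)\le-\varepsilon$ if $\sum_{n\in J}L_n=0$.

## 2. EXACT DUALITY OF LEAST DIMENSION

Any set with the cardinality of the continuum can be relabelled as a Cantor set. So the dimension of a dual is meaningful only if the tests respect the metric.

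**2.1. Definition.** A separable scheme is *stable* if $\mathcal D$ is a metric space with a countable base and every point has a neighbourhood $U$ and a constant $C_U$ with the following property. Whenever each block $(n,k)$ of a program accepts some $\delta_{nk}\in U$ at level $y$,

$$\gamma(y)\le C_U\operatorname{diam}\{\delta_{nk}\}.$$

The scheme of Remark 1.4 is stable, as one sees by adding the inequalities tested by the blocks.

**2.2. Definition.** A *type* consists of:

(i) a set $J$ of $j+1\le\nu$ criteria, $j\ge0$;

(ii) a choice of $j$ of the $m$ coordinates, which splits $\mathcal A$ as $R^j\times R^{m-j}$;

(iii) closed cubes $I_{nk}\subset R^j$ $(n\in J)$ with rational vertices, such that $0\in\operatorname{conv}\{\sum_kb_{nk}:n\in J\}$ for all choices $b_{nk}\in I_{nk}$.

An element of $\mathcal D^*$ consists of a type, a linear map $T:R^j\to R^{m-j}$ and vectors $z_{nk}\in R^{m-j}$ with $\sum_kz_{nk}=0$ for each $n\in J$. It is tested as the box

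$$\mathcal C_{nk}=\{(b,\,Tb+z_{nk}):b\in I_{nk}\}.$$

There are countably many types. The elements of one type form a linear space of dimension

$$(m-j)\big(j+K(J)-|J|\big)=(d+2-|J|)(K(J)-1).$$

We use the Euclidean distance, truncated at 1, within a type, and the distance 1 between different types. Then $\mathcal D^*$ has Hausdorff dimension $H$.

**2.3. Theorem.** (Strong Duality.) The scheme $\mathcal D^*$ is exact and stable. In particular, for $y\in\Omega$ we have $\gamma(y)\le0$ if and only if some element of $\mathcal D^*$ satisfies

$$y_n\ge\max_k\ \min_{\varphi\in\mathcal C_{nk}}\ \max_{x\in X}\frac{u_{nk}(x)-\varphi(x)}{v_{nk}(x)}\qquad\forall n\in J .$$

Proof. Choose any $\ell_{nk}=(b_{nk},Tb_{nk}+z_{nk})\in\mathcal C_{nk}$ and put $b_n=\sum_kb_{nk}$. Then $L_n=(b_n,Tb_n)$. By 2.2(iii) there are convex weights with $\sum r_nb_n=0$, hence $\sum r_nL_n=0$. So the box is sound.

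If the blocks use elements of one type at mutual distances at most $\rho<1$, the same weights give $|\sum r_nL_n|\le C\rho$, where $C$ depends on the type. Since the denominators are at least 1, this proves stability.

Now let $\gamma(y)\le0$. Apply Lemma 1.7 with $\varepsilon=0$ and put $j=|J|-1$. The $L_n$ are the vertices of a $j$-simplex with 0 in its relative interior. Their span has dimension $j$, so it is the graph of a linear map $T$ over some $j$ coordinates.

Write $\ell_{nk}=(b_{nk},Tb_{nk}+z_{nk})$. Then $\sum_kz_{nk}=0$, because $L_n$ lies in the graph. The points $\sum_kb_{nk}$ are the vertices of a simplex in $R^j$ with 0 in its interior. This persists under small perturbations, so small rational cubes containing the $b_{nk}$ satisfy 2.2(iii). All blocks accept the resulting element. ∎

**2.4. Theorem.** (Least Dimension.) Under the assumptions 1.1, the least Hausdorff dimension of an exact stable separable scheme is $H$.

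Proof. By Theorem 2.3 only the lower bound remains. Take any $J$ with $|J|=j+1\le\nu$, and renumber so that $J=\{1,\dots,j+1\}$. Put $z=(x_{j+1},\dots,x_d)$. Let $\mathcal P$ be the set of families $p=(p_{nk})_{n\in J}$ of affine functions of $z$ with coefficients in $[-1,1]$ and $\sum_{n,k}p_{nk}=0$. It is a convex set of dimension $(m-j)(K(J)-1)$.

Define $\ell(p)$ by adding $x_n$ to $p_{n1}$ for $n\le j$, adding $-x_1-\dots-x_j$ to $p_{j+1,1}$, and leaving the other entries unchanged. We use 1.8 with $R=1$ and $W=(K+2)m$. By exactness, some $\delta(p)$ is accepted at level $\mathbf 1$ by all blocks of $\mathrm{FP}_0(\ell(p))$.

Let $p,p'\in\mathcal P$. After exchanging them if necessary, there are $(n,k)$ and $z\in[-1,1]^{d-j}$ with

$$\Delta:=p'_{nk}(z)-p_{nk}(z)\ge c\,|p-p'| .$$

Replace the entry $(n,k)$ of $\ell(p)$ by that of $\ell(p')$. At this $z$ the $j+1$ new sums add up to $\Delta$, and suitable $x_1,\dots,x_j\in[-W,W]$ make them all equal. By (1.8.1) the new program has $\gamma(\mathbf 1)\ge c|p-p'|$.

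Each of its blocks accepts $\delta(p)$ or $\delta(p')$. If both elements lie in one neighbourhood $U$ of Definition 2.1, it follows that

$$c\,|p-p'|\le C_U\operatorname{dist}(\delta(p),\delta(p')).$$

Countably many such neighbourhoods cover $\mathcal D$. Hence $\mathcal P$ is a countable union of Lipschitz images of subsets of $\mathcal D$, and $\dim\mathcal D\ge\dim\mathcal P$. ∎

## 3. CONSTRUCTION OF FINITE DUALS

The scheme $\mathcal D^*$ cannot simply be discretized, since nearly degenerate simplices require infinitely many types. We replace the span of the $L_n$ by a parallelepiped that records their size in every direction. In this section $\eta=2^{-g}$ with a positive integer $g$.

**3.1. Definition.** A *frame* is an $m\times m$ matrix $B=\Pi T\Sigma$, where

(i) $\Pi$ is a permutation matrix;

(ii) $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$, the $\sigma_a$ are powers of 2, and $1\ge\sigma_1\ge\dots\ge\sigma_\nu=\dots=\sigma_m=\eta$;

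(iii) $T$ is lower triangular with unit diagonal, and for $b>a$ the entry $T_{ba}\in[-m,m]$ is an integer multiple of $\sigma_b/\sigma_a$.

**3.2. Lemma.** The sum of $|\det B|^{-M}$ over all frames is $O(\eta^{-E})$ if the maximum $E$ is attained once, and $O(g\,\eta^{-E})$ if it is attained twice.

Proof. Put $\sigma_0=1$ and $\sigma_i/\sigma_{i+1}=2^{g_i}$ for $0\le i<\nu$. The $g_i$ are nonnegative integers with sum $g$. The number of frames with a given $\Sigma$ is at most

$$C\prod_{1\le a<b\le m}\sigma_a/\sigma_b=C\,2^{\sum_ig_i\,i(m-i)},$$

and $|\det B|^{-1}=2^{\sum_ig_i(m-i)}$. So the sum is at most

$$C\sum_{(g_i)}2^{\sum_ig_ie_i}=C\eta^{-E}\sum_{(g_i)}2^{-\sum_ig_i(E-e_i)}.$$

Each index with $e_i<E$ contributes a convergent geometric series. The remaining $g_i$ admit at most one choice in the first case and at most $g+1$ in the second. ∎

This count is a discrete form of the known volume computations for matrix groups, cf. Maucourant [10].

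**3.3. Lemma.** Let $V$ be a bounded matrix with $m$ rows and at most $\nu$ columns. Suppose that $|Vs|=O(\eta)$ for some vector $s$ with $|s|\ge1$. Then there are a frame $B$ and bounded matrices $F,F'$ such that $B^{-1}V$ is bounded and

$$B=VF+\eta F'.$$

Proof. Put $Y=(V,\eta I)$. Its $m$ singular values lie in $[\eta,C]$, and from the $\nu$-th on they are $O(\eta)$. Cholesky factorization with complete pivoting [4, §10.3] gives

$$YY^{\mathsf T}=B_0B_0^{\mathsf T},\qquad B_0=\Pi T_0\operatorname{diag}(p_1,\dots,p_m),$$

where $\Pi$ is a permutation matrix, $p_1\ge\dots\ge p_m>0$, and $T_0$ is lower triangular with unit diagonal and entries in $[-1,1]$. Both $T_0$ and $T_0^{-1}$ are bounded, so the $p_a$ are comparable to the singular values of $Y$. Hence there is a $\Sigma$ as in 3.1(ii) with $\sigma_a\asymp p_a$.

We seek $T=T_0U$, with $U$ lower triangular with unit diagonal. Then

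$$T_{ba}=U_{ba}+\sum_{a\le a'<b}(T_0)_{ba'}U_{a'a}.$$

For each $a$, choose $U_{ba}\in[0,\sigma_b/\sigma_a)$ successively for $b=a+1,\dots,m$ so that $T_{ba}$ is a multiple of $\sigma_b/\sigma_a$. Then $B=\Pi T\Sigma$ is a frame, and

$$B=B_0Q,\qquad Q=\operatorname{diag}(\sigma_a/p_a)\,\Sigma^{-1}U\Sigma .$$

The matrix $\Sigma^{-1}U\Sigma$ is triangular with unit diagonal and entries in $[0,1]$. So $Q$ and $Q^{-1}$ are bounded.

Finally, $S=B_0^{-1}Y$ has orthonormal rows and $B_0=YS^{\mathsf T}$. Therefore $B^{-1}Y=Q^{-1}S$ is bounded and $B=Y(S^{\mathsf T}Q)$, which gives both assertions. ∎

**3.4. Proposition.** For $0<\varepsilon\le\frac12$ we have $\mathcal N(\varepsilon)=O(\varepsilon^{-E})$ if the maximum $E$ is attained once, and $\mathcal N(\varepsilon)=O(\varepsilon^{-E}\log 1/\varepsilon)$ otherwise.

Proof. A small constant $\tau$, and then $\eta\asymp\varepsilon$, will be fixed below. To each program and level with $\gamma(y)\le-\varepsilon$ we assign an accepted box. We then show that these boxes are sound, and count them.

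(a) *The box.* Take $J,r,\ell$ from Lemma 1.7 and an index $n_0$ with $r_{n_0}=1$. Write $\max(r_n,\eta)=s_n\rho_n$, where $s_n\in[1,2)$ and $\rho_n\in[\eta,1]$ is a power of 2. The matrix $V$ with columns $\rho_nL_n$ satisfies $|Vs|=O(\eta)$. Let $B,F,F'$ be given by Lemma 3.3.

Let $p_{nk}\in\mathbb Z^m$ be the coordinatewise integer part of $\tau^{-1}B^{-1}\rho_n\ell_{nk}$, so that

$$\rho_n\ell_{nk}\in P_{nk}:=\tau B\big(p_{nk}+[0,1]^m\big).$$

If $K(n)=1$ and $n\ne n_0$, put $\mathcal C_{n1}=\big(\bigcup_{\rho>0}\rho^{-1}P_{n1}\big)-\varepsilon$. Otherwise put $\mathcal C_{nk}=\rho_n^{-1}P_{nk}-\varepsilon$. The box is accepted, because $h_{nk}\le\ell_{nk}-\varepsilon\in\mathcal C_{nk}$.

(b) *Soundness.* Let $\ell'_{nk}-\varepsilon\in\mathcal C_{nk}$. There are $\rho'_n>0$ with $\rho'_{n_0}=1$ and $\rho'_n\ell'_{nk}\in P_{nk}$. The matrix $V'$ with columns $\rho'_nL'_n$ therefore has the form

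$$V'=V+BZ=V(I+FZ)+\eta F'Z,\qquad\|Z\|\le C\tau .$$

Fix $\tau$ so small that $s'=(I+FZ)^{-1}s$ always exists and satisfies $|s'-s|\le\frac12$. Then all $s'_n\ge\frac12$, and

$$\sum_ns'_n\rho'_nL'_n=V's'=Vs+\eta F'Zs'=O(\eta).$$

The weights $s'_n\rho'_n$ are positive and their sum is at least $\frac12$. Hence $\min_nL'_n\le C\eta$ on $X$. Choose $\eta\asymp\varepsilon$ with $C\eta\le\varepsilon$. Then the box is sound.

(c) *Counting.* Fix $J$, $n_0$ and $B$. Since $B^{-1}V$ is bounded, so is each $\sum_kp_{nk}$. A criterion with $K(n)=1$ thus contributes $O(1)$ choices. Here it matters that $\rho_n$ is either equal to 1 or not recorded in the box.

Let $K(n)\ge2$. The $a$-th coordinate of $B^{-1}\rho_n\ell_{nk}$ is $O(\rho_n/\sigma_a)$. Since $\sigma_m=\eta\le\rho_n\le1$, for a given $\rho_n$ the vector $p_{nk}$ takes at most

$$C\prod_a(1+\rho_n/\sigma_a)\le C\rho_n/|\det B|$$

values. The last of these vectors is determined by the others up to $O(1)$ choices. Summing over the powers of two $\rho_n\le1$, we get $O(|\det B|^{-(K(n)-1)})$ choices for this criterion.

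So each frame gives $O(|\det B|^{-M})$ boxes. Lemmas 1.6 and 3.2 finish the proof. ∎

If $\nu=2$, the maximum is attained twice exactly when $M=d$. In this case one box can serve all scales at once.

**3.5. Proposition.** If $\nu=2$ and $M=d$, so that $E=dm$, then $\mathcal N(\varepsilon)=O(\varepsilon^{-E})$.

Proof. Take $J$ and $\ell$ from Lemma 1.7. It suffices to find a sound box, from a fixed list of $O(\eta^{-dm})$ boxes, in which each $\mathcal C_{nk}$ contains a majorant of $\ell_{nk}-C\eta$ on $X$. We then choose $\eta\asymp\varepsilon$ with $C\eta\le\varepsilon$.

(a) Suppose that $L_n\le C\eta$ on $X$ for some $n\in J$. For $k\ge2$, round the coefficients of $\ell_{nk}$ to multiples of $\eta$, obtaining $\bar\ell_{nk}$. Put $\bar\ell_{n1}=-\sum_{k\ge2}\bar\ell_{nk}$. The sets $\{\bar\ell_{nk}\}$ form a suitable box on the single criterion $n$, and there are $O(\eta^{-dm})$ such boxes.

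(b) Case (a) applies if $|J|=1$, and also if $|J|=2$ and the $L_n$ have no zero in $X$. Otherwise, after renumbering the criteria and variables,

$$L_1=a_1\lambda,\qquad L_2=-a_2\lambda,\qquad\lambda=x_1+\psi(x_2,\dots,x_d).$$

Here $x_1$ is the variable with the largest absolute coefficient, so that $a_1,a_2>0$ and the $d$ coefficients of $\psi$ are bounded. By (a) we may suppose that $a=\min(a_1,a_2)>\eta$.

Put $s_1=1$ and $s_2=-1$. In the space of coefficients there is a bounded cube of side $K\eta/a$ such that, for all $\bar\psi$ in it, the function $\bar\lambda=x_1+\bar\psi$ satisfies

$$L_n\le s_na_n\bar\lambda+C\eta\quad\text{on }X,\qquad n=1,2.\tag{3.5.1}$$

Indeed, by shifting the constant term we can ensure $0\le\lambda-\bar\lambda\le C\eta/a$ on $X$ if $a=a_1$, and $0\le\bar\lambda-\lambda\le C\eta/a$ otherwise.

A fixed large square contains a set $P$ of $O(1/\eta)$ points that meets every axis-parallel subrectangle of area $\eta$. One may take a rescaled van der Corput set [9, §2.1]. In the unit square its $2^l$ points meet every dyadic rectangle of area $2^{-l}$, hence every axis-parallel rectangle of area $2^{4-l}$.

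There are at most $d$ indices $(n,k)$ with $n\in J$ and $k\ge2$. Pair them with distinct coefficients of $\bar\psi$. Since $(K\eta/a)(a/K)=\eta$, we can choose $\bar\psi$ in the cube and numbers $\tau_{nk}\in[0,a/K]$ so that each pair

$$\big(\text{coefficient of }\bar\psi,\ \ x_1\text{-coefficient of }\ell_{nk}-s_n\tau_{nk}\bar\lambda\big)$$

lies in $P$. Unpaired coefficients of $\bar\psi$ are chosen among the first coordinates of points of $P$.

Round the other $d$ coefficients of $\ell_{nk}-s_n\tau_{nk}\bar\lambda$ to multiples of $\eta$, obtaining $\bar\ell_{nk}$. Put

$$\bar\ell_{n1}=-\sum_{k\ge2}\bar\ell_{nk},\qquad\mathcal C_{nk}=\bar\ell_{nk}+s_nR_+\bar\lambda .$$

There are $O(\eta^{-d}\eta^{-d^2})$ such boxes. They are sound, because the two sums are multiples of $\bar\lambda$ with opposite signs. For $k\ge2$ the required majorant exists by construction. For $k=1$, inequality (3.5.1) gives

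$$\ell_{n1}\le\bar\ell_{n1}+s_n\Big(a_n-\sum_{k\ge2}\tau_{nk}\Big)\bar\lambda+C\eta\quad\text{on }X,$$

and the bracket is nonnegative. ∎

## 4. THE LEAST NUMBER OF DUAL ELEMENTS

**4.1. Assumption.** In this section an arbitrary $\varepsilon$-exact separable scheme with finite $\mathcal D$ is fixed, and $\varepsilon$ is small. We renumber the criteria so that $J=\{1,\dots,\nu\}$ satisfies $K(J)-\nu=M$. If $\nu\ge3$, we also arrange that $K(2)=\max_{n\in J}K(n)$.

We use the programs 1.8, with $R$ and $W$ large enough to bound all coefficients and all points chosen below. These bounds do not depend on the constant $\Lambda$ of 4.2. Put $\eta=2K\varepsilon/\kappa$.

We say that $\delta$ *carries* $\ell$ if $\delta\in D(\mathbf 1)$ for $\mathrm{FP}_\varepsilon(\ell)$. A *mixture* of $\ell$ and $\ell'$ takes each entry from one of the two. Separability and (1.8.1) give:

(i) every $\ell$ with $\sum L_n=0$ is carried by some $\delta$;

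(ii) if one element carries both $\ell$ and $\ell'$, then no mixture of them has all its $\nu$ sums at least $\eta$ at a point of $[-W,W]^d$.

**4.2. Definition.** Let $\nu\ge2$ and fix $i\in\{0,\dots,\nu-2\}$. Write $z=(x_{i+2},\dots,x_d)$. Affine functions of $z$ have $q=d-i$ coefficients. Let $\Lambda\ge1$ be a large constant, and let $[h]$ denote the set of multiples of $h$ in $[0,1]$. It has at least $1/h$ elements.

Given a *scale* $\sigma\in[\eta,1/\Lambda]$ and a *shift* $t\in[0,\Lambda\sigma)$, choose

- an affine function $\psi(z)$ with coefficients in $[\Lambda\eta/\sigma]$;
- affine functions $\psi_1(z),\dots,\psi_i(z)$ with coefficients in $[\Lambda\eta]$;
- numbers $\alpha_1,\dots,\alpha_i\in t+[\Lambda\sigma]$.

Put $\lambda=x_{i+1}+\psi(z)$ and define a basis of $\mathcal A$ by

$$b_a=x_a+\alpha_a\lambda+\psi_a(z)\ \ (a\le i),\qquad b_{i+1}=\sigma\lambda,$$

$$b_a=\eta x_a\ \ (i+2\le a\le d),\qquad b_m=\eta .$$

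For $n<\nu$ put $L_n=b_n$, except that for $i\ge1$ we put

$$L_i=b_i-\sigma\lambda,\qquad L_{i+1}=b_i+\sigma\lambda .$$

Put $L_\nu=-\sum_{n<\nu}L_n$. Let $\sigma_a$ be $1$, $\sigma$ or $\eta$ according as $a\le i$, $a=i+1$ or $a>i+1$. For $n\in J$ and $k\ge2$ choose

$$\ell_{nk}=t\lambda+\Lambda\sum_{a=1}^m j_{nka}b_a,\qquad j_{nka}\in\mathbb Z,\quad0\le\Lambda\sigma_aj_{nka}\le1,$$

and put $\ell_{n1}=L_n-\sum_{k\ge2}\ell_{nk}$.

The families $\ell$ so obtained are the *test families*. They form a set $\mathcal F(\sigma,t)$, and counting the choices gives

$$|\mathcal F(\sigma,t)|\ge c\,(\sigma/\eta)^q\,\eta^{-iq}\,\sigma^{-i}\,(\sigma\eta^q)^{-M}=c\,\sigma^{e_{i+1}-e_i}\,\eta^{-e_{i+1}}.\tag{4.2.1}$$

In Lemmas 4.3–4.6, $\ell$ and $\ell'$ are test families with the same $i$ that are carried by one element. Their scales and shifts may differ, and primes refer to $\ell'$. The constants in these lemmas do not depend on $\Lambda$.

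**4.3. Lemma.** If $L_n=L'_n$ for some $n$, then each $\Delta=\ell'_{nk}-\ell_{nk}$ has bounded coordinates in the basis $(b_a)$ of $\ell$.

Proof. Use $w_a=b_a(x)/\eta$, $a\le d$, as coordinates on $R^d$. Since $\eta\le\sigma\le1$, a bounded $w$ corresponds to a bounded $x$. The functions $L_1/\eta,\dots,L_\nu/\eta$ are fixed linear forms in $w$, and any $\nu-1$ of them are independent. So there is a fixed unit cube $\Gamma$ in the $w$-space on which all sums other than $L_n$ are at least $\eta$.

Take these other sums from $\ell$. In criterion $n$, take from $\ell'$ either the entry $k$ alone or all the remaining entries. The $n$-th sum becomes $L_n+\Delta$ or $L_n-\Delta$. By 4.1(ii), $|\Delta|<\eta-L_n\le C\eta$ on $\Gamma$.

Hence $\Delta/\eta$ has bounded coefficients as an affine function of $w$. These are the coordinates in question. ∎

**4.4. Lemma.** Let $i\ge1$ and $\beta=2\nu\eta$. For $n\le i$ put $G_n=b'_n-b_n$, which depends only on $(x_{i+1},z)$. On the region

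$$z\in[1,2]^{q-1},\qquad|x_{i+1}|\le2\nu+2m\tag{4.4.1}$$

we have

(i) $G_n<2\sigma|\lambda|+\beta$ for $n<i$;

(ii) $-\sigma|\lambda|-\beta<G_i<\sigma'|\lambda'|+\beta$;

(iii) $\min(-\sigma\lambda,\ G_i+\sigma'\lambda')<\beta$.

Proof. Take each of the criteria $1,\dots,i+1$ wholly from $\ell$ or wholly from $\ell'$, and take the rest from $\ell$. Write the first $i+1$ sums as

$$b_1+\tilde G_1,\ \dots,\ b_i+\tilde G_i,\ \ b_i+\tilde G_{i+1}.$$

The $\tilde G_n$ are affine functions of $(x_{i+1},z)$ with bounded coefficients. Given a point of (4.4.1), choose $x_1,\dots,x_i$ so that

$$b_n=\eta-\tilde G_n\quad(n<i),\qquad b_i=\eta-\min(\tilde G_i,\tilde G_{i+1}).$$

The resulting point is bounded, and the first $\nu-1$ sums are at least $\eta$ there. By 4.1(ii),

$$L_\nu=-\sum_{n<i}b_n-2b_i-\eta\sum_{n=i+2}^{\nu-1}x_n<\eta .$$

It follows that

$$\sum_{n<i}\tilde G_n+2\min(\tilde G_i,\tilde G_{i+1})<\beta .$$

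Taking only criterion $n<i$ from $\ell'$ gives (i). Taking only criterion $i+1$ from $\ell'$ gives (iii). Taking criteria $i$ and $i+1$ from $\ell'$ gives the upper bound in (ii), and the lower bound follows by exchanging $\ell$ and $\ell'$. ∎

Note that the region (4.4.1) contains all points with $z\in[1,2]^{q-1}$ and $|\lambda|\le2\nu$.

**4.5. Lemma.** If $\Lambda$ is large enough, each $\delta$ carries at most one member of $\mathcal F(\sigma,t)$.

Proof. Let $\ell,\ell'\in\mathcal F(\sigma,t)$ and $\beta=2\nu\eta$. For $z\in[1,2]^{q-1}$ choose $x_{i+1}$ so that $\sigma\lambda=-\beta$. Then $|\lambda|\le2\nu$.

If $i\ge1$, Lemma 4.4(iii) gives $G_i+\sigma\lambda'<\beta$ at this point, and (ii) gives $G_i>-2\beta$. So $\sigma\lambda'<3\beta$. If $i=0$, the sums $L_2,\dots,L_\nu$ are all at least $\eta$ at this point, and 4.1(ii) gives $L'_1=\sigma\lambda'<\eta$.

In both cases $\sigma(\psi'-\psi)(z)<4\beta$. By symmetry, $|\psi'-\psi|<4\beta/\sigma$ on $[1,2]^{q-1}$. The coefficients of $\psi'-\psi$ are therefore $O(\eta/\sigma)$. They are also multiples of $\Lambda\eta/\sigma$, so they vanish for large $\Lambda$. Thus $\lambda=\lambda'$.

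Now Lemma 4.4(i), (ii) and symmetry give, for $n\le i$,

$$|(\alpha'_n-\alpha_n)\lambda+\psi'_n-\psi_n|<2\sigma|\lambda|+\beta$$

on (4.4.1). For large $\Lambda$, setting $\lambda=0$ yields $\psi'_n=\psi_n$, and then setting $\lambda=1$ yields $\alpha'_n=\alpha_n$.

So the two families have the same basis and the same sums. Lemma 4.3 gives $\Lambda|j'_{nka}-j_{nka}|\le C$, and therefore $\ell=\ell'$ for large $\Lambda$. ∎

To obtain the logarithm we must show that one element cannot serve many scales efficiently. Suppose that $i\ge1$, or that $i=0$, $\nu\ge3$ and $K(2)\ge2$. The *marker* $\omega$ of a test family is $\alpha_i$ in the first case, and the $x_1$-coefficient of $\ell_{22}$ in the second. In both cases

$$\omega\in t+\Lambda\sigma\mathbb Z .$$

**4.6. Lemma.** If $\sigma'\le\sigma$, then $|\omega-\omega'|\le C\sigma'$.

Proof. Let $i\ge1$, and fix $z\in[1,2]^{q-1}$. By Lemma 4.4(ii), $G_i>-\beta$ where $\lambda=0$, and $G_i\le C\sigma'$ where $\lambda=\pm1$. The slope of $G_i$ in $x_{i+1}$ is $\omega'-\omega$, and $\beta\le2\nu\sigma'$. The assertion follows.

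Let $i=0$. Since $\nu\ge3$, all test families have $L_2=\eta x_2$. By Lemma 4.3, the function $\ell_{22}-\ell'_{22}$ has bounded coordinates in the basis of $\ell'$. The only member of that basis containing $x_1$ is $\sigma'\lambda'$. ∎

We can now combine Sections 3 and 4.

**4.7. Theorem.** (Least Cardinality.) Under the assumptions 1.1 there are $c,C>0$, depending only on $X$, $N$ and the $K(n)$, such that for $0<\varepsilon\le\frac12$

$$c\,\varepsilon^{-E}(\log1/\varepsilon)^\theta\le\mathcal N(\varepsilon)\le C\,\varepsilon^{-E}(\log1/\varepsilon)^\theta .$$

Here $E=\max_{0\le i<\nu}(d+1-i)(i+M)$. The exponent $\theta$ equals 1 if $\nu\ge3$ and $d-M\in\{0,2,\dots,2\nu-4\}$, and equals 0 otherwise. The lower bound holds even if conditions 1.3(i), (ii) are required only at the level $\mathbf 1$, and only for affine numerators and constant denominators.

Proof. The upper bound follows from Propositions 3.4 and 3.5. For the lower bound we may suppose that $\varepsilon$ is small, since $\mathcal D\neq\emptyset$.

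Let $\nu=1$. Use the basis $\eta x_1,\dots,\eta x_d,\eta$ and $L_1=0$, and choose the $\ell_{1k}$ as in 4.2 with $t=0$ and all $\sigma_a=\eta$. The proof of Lemma 4.3 shows that, for large $\Lambda$, no element carries two of these families. Hence $|\mathcal D|\ge c\eta^{-mM}=c\eta^{-E}$.

Let $\nu\ge2$. By 4.1(i) and Lemma 4.5, $|\mathcal D|\ge|\mathcal F(\sigma,0)|$. Taking $\sigma=\eta$ and $\sigma=1/\Lambda$ in (4.2.1), we get $|\mathcal D|\ge c\eta^{-e_i}$ and $|\mathcal D|\ge c\eta^{-e_{i+1}}$ for every $i\le\nu-2$. This settles the case $\theta=0$.

Let $\theta=1$, and take $i$ with $e_i=e_{i+1}=E$. If $i=0$, then $M=d\ge1$, so $K(2)\ge2$. Markers are therefore defined in all cases. We use only the scales $2^{-l}/\Lambda\ge\eta$, $l=0,1,\dots$, and there are at least $c\log(1/\eta)$ of them.

For each $\delta$ that carries a test family of one of these scales, let $\sigma_\delta$ be the least such scale, all shifts being allowed. Let $\omega_\delta$ be the marker of one family of scale $\sigma_\delta$ carried by $\delta$. If $\delta$ carries a member of $\mathcal F(\sigma,t)$, then $\sigma_\delta\le\sigma$, and Lemma 4.6 gives

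$$\operatorname{dist}(t-\omega_\delta,\ \Lambda\sigma\mathbb Z)\le C\sigma_\delta .$$

For fixed $\delta$ and $\sigma$, the shifts $t\in[0,\Lambda\sigma)$ satisfying this inequality have measure at most $2C\sigma_\delta$. On the other hand, by Lemma 4.5 and (4.2.1), every shift satisfies it for at least $c\eta^{-E}$ elements with $\sigma_\delta\le\sigma$. Integrating over $t$, we obtain

$$c\,\eta^{-E}\le\sum_{\delta:\ \sigma_\delta\le\sigma}\sigma_\delta/\sigma .$$

Now sum over the scales $\sigma$. Each $\delta$ contributes at most 2 to the right-hand side. Hence $|\mathcal D|\ge c\,\eta^{-E}\log(1/\eta)$. ∎

## 5. SPECIAL CASES

**5.1. Comparison with Fenchel-Lagrange duality.** For $N=1$ we have $H=E=(d+1)(K-1)$ and $\theta=0$. So for a single ratio of sums the dual of Remark 1.4 has the least dimension. For $N\ge2$ it never has, because $H\le(d+1)(K-1)$. The table gives some values.

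| $d$ | $N$ | each $K(n)$ | parameters in 1.4 | $H$ | order of $\mathcal N(\varepsilon)$ |
|---|---|---|---|---|---|
| 2 | 1 | 3 | 6 | 6 | $\varepsilon^{-6}$ |
| 2 | 3 | 1 | 8 | 2 | $\varepsilon^{-2}\log(1/\varepsilon)$ |
| 2 | 3 | 2 | 17 | 6 | $\varepsilon^{-9}$ |
| 9 | 10 | 1 | 99 | 25 | $\varepsilon^{-25}$ |

**5.2. Corollary.** (Set Separation.) Let $N\ge2$. Call closed convex sets $A_1,\dots,A_N\subset X$ *$\varepsilon$-apart* if no point of $X$ is within distance $\varepsilon$ of all of them. Say that a partition $X=Q_1\cup\dots\cup Q_N$ *separates* them if $A_n\cap Q_n=\emptyset$ for all $n$. Consider the lists of partitions that contain a separating partition for every $\varepsilon$-apart family. As $\varepsilon\to0$, the least length of such a list has the order

$$\varepsilon^{-j(d+1-j)}(\log1/\varepsilon)^\theta,\qquad j=\min\big(N-1,\lfloor(d+1)/2\rfloor\big),$$

where $\theta=1$ if $d$ is even and $N\ge d/2+2$, and $\theta=0$ otherwise.

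Proof. We compare such lists with schemes for $K(1)=\dots=K(N)=1$, and apply Theorem 4.7 with $M=0$. The correspondence between certificates and partitions is the one used in Segal [14].

Given a list for $\varepsilon/4$, let block $n$ accept a partition if $f_n\le y_n$ on $Q_n$. Weak duality is clear. The $f_n$ are 3-Lipschitz, so for $\gamma(y)\le-\varepsilon$ the convex sets $\{f_n\ge y_n\}$ are $\varepsilon/4$-apart. Hence the scheme is $\varepsilon$-exact.

Conversely, put $c_0=\min(1,1/\operatorname{diam}X)$ and $\varepsilon'=c_0\varepsilon/2$, and take an $\varepsilon'$-exact scheme. To a nonempty closed convex set $A\subset X$ assign the block $(1+\varepsilon'-c_0\operatorname{dist}(\cdot,A),1)$. For $\delta\in\mathcal D$, let $Q_n$ be the complement in $X$ of the union of all $A$ whose block, placed in position $n$, accepts $\delta$ at level $\mathbf 1$.

By weak duality the $Q_n$ cover $X$, and we shrink them to a partition. An $\varepsilon$-apart family of nonempty sets has $\gamma(\mathbf 1)\le-\varepsilon'$, so one of these partitions separates it. Families with an empty member need only the $N$ trivial partitions. ∎

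**5.3. Corollary.** (Compact Duals.) If the dual space of an exact stable separable scheme is a compact subset of a $p$-dimensional Riemannian manifold, then $p\ge E+\theta$.

Proof. By compactness, the estimate in 2.1 holds with one constant $C_0>0$ for all families of sufficiently small diameter. For small $\varepsilon$ put $\rho=\varepsilon/(2C_0)$, and take a $\rho$-net with $O(\varepsilon^{-p})$ points, the implied constant depending on the scheme.

Let a block accept a net point at level $\mathbf 1$ if it accepts some element within distance $\rho$ of that point at level $(1-\varepsilon)\mathbf 1$. Since $\gamma((1-\varepsilon)\mathbf 1)=\gamma(\mathbf 1)+\varepsilon$, conditions 1.3(i), (ii) hold at level $\mathbf 1$. Theorem 4.7 gives the assertion, because $p$ and $E$ are integers. ∎

For example, three one-block criteria in the plane have an exact stable dual of dimension 2, but none on a compact surface.

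**5.4. Remark.** Suppose that each block is held by a different party, and that the parties must distinguish $\gamma(y)\le-\varepsilon$ from $\gamma(y)>0$. By Theorem 4.7, the least worst-case length of a public certificate for the first alternative is

$$E\log_2(1/\varepsilon)+\theta\log_2\log_2(1/\varepsilon)+O(1)$$

bits. This is also a lower bound for deterministic broadcast protocols, since their accepting transcripts form a separable scheme.

The results concern fixed $X$, $N$ and $K(n)$, with all blocks defined on the same set $X$. We have not estimated how the constants grow with $d$, nor the work needed to find an accepted dual element.
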